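# Letting Sleeping Experts Lie

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sleeping experts problem, with regret measured against the best ranking of the $n$ actions over $T$ rounds. Many standard algorithms for sleeping experts are *local*: they keep a state for each action, and they neither read nor update the state of an action that is asleep. We ask what locality costs when time and memory are unlimited. The optimal regret without the restriction is $\Theta(\sqrt{nT\log n})$, and a simple local algorithm achieves $O(n\sqrt{T\log n})$.

We show that a local algorithm with regret $O(n^{1-\delta}\sqrt T)$ would rule out constant-query locally decodable codes of nearly linear length, a long-standing open problem. Unconditionally, every local algorithm has regret at least $n^{1/2+\Omega(1/\log\log n)}\sqrt T$. When at most $k$ actions are awake, we give a local algorithm with regret $\tilde O(n^{1-1/(2k-2)}\sqrt T)$. An exponent below $1-1/k$ would improve the best known lower bound for $k$-query codes. The price of locality is polylogarithmic when two actions are awake, as in the gambling problem, and it exceeds every power of $\log n$ when three are.

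## 1 Introduction

In the *sleeping experts* problem, a decision-maker plays $T$ rounds with $n$ actions, only some of which are available in each round. She picks an available action and then sees the payoffs of all the available ones. Her benchmark is the best *ranking* of the actions in hindsight, where a ranking always plays its highest available action. Availability and payoffs are both set by an oblivious adversary.

Running Hedge [FS97] over the $n!$ rankings gives regret $O(\sqrt{nT\log n})$, which Kleinberg et al. [KNMS10] showed to be optimal. Kanade and Steinke [KS11] showed that a polynomial-time no-regret algorithm would yield a PAC learning algorithm for DNF.

In this paper, we restrict the flow of information and leave the running time unbounded. An algorithm is *local* if it keeps a state for each action and, in each round, reads and writes only the states of the available actions. The specialists algorithms of Freund et al. [FSSW97] are local. So are the sleeping experts algorithm of Blum and Mansour [BM07], the empirical-mean rule of Kleinberg et al. for stochastic payoffs, and the Elo rating system. Locality is what allows rounds with disjoint sets of actions to be served concurrently, without coordination.

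Can a local algorithm compete with the best ranking as well as Hedge does? The restriction looks mild, since states may be arbitrarily large and actions that are awake together can tell each other everything they have ever heard.

There is an easy local algorithm. Every action keeps its own copy of Hedge over all rankings, and each round is handled by the copy belonging to the lowest-numbered available action. If action $a$ handles $T_a$ rounds, the regret is $\sum_a O(\sqrt{T_a\,n\log n})=O(n\sqrt{T\log n})$. Our first result is that any polynomial improvement on this bound faces a hurdle from coding theory.

**Theorem 1.** *Suppose that a local algorithm for the sleeping experts problem has regret $O(n^{1-\delta}\sqrt T)$, where $0<\delta<1/2$. Then for every constant $k\ge2$, binary $k$-query locally decodable codes with $D$-bit messages have length $\Omega(D^{1/(1-2\delta)})$. For a given $k$, the regret bound need only hold when at most $k$ actions are available in each round.*

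To our knowledge, the best lower bound for $k$-query codes, $k\ge3$, is $\tilde\Omega(D^{k/(k-2)})$ [KdW04, AGKM23, BHKL24, JM24]. The exponent tends to $1$ as $k$ grows, and no bound $D^{1+c}$ with $c>0$ independent of $k$ is known. The same reduction turns known *constructions* of codes into unconditional lower bounds on regret. In particular, no local algorithm matches Hedge, even up to polylogarithmic factors.

For fixed $k$, Theorem 1 leaves room to save $\delta=1/k$ in the exponent without a new result on codes. We give a local algorithm that saves $\delta=1/(2k-2)$. We also treat $k=2$, which contains the *gambling problem* of Abernethy [Abe10]. The table gives our bounds on the optimal local regret divided by $\sqrt{nT}$, for $n^2\le T\le\mathrm{poly}(n)$. For Hedge this ratio is $O(\sqrt{\log n})$ in every row.

| Available actions | Lower bound | Upper bound |
|---|---|---|
| $2$ | $\Omega(\log n)$ | $O(\log^{3/2}n)$ |
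| fixed $k\ge3$ | $(\log n)^{\Omega(\log\log n/\log\log\log n)}$ | $\tilde O(n^{1/2-1/(2k-2)})$ |
| unrestricted | $n^{\Omega(1/\log\log n)}$ | $O(\sqrt{n\log n})$ |

The bounds do not match, we do not prove a converse to Theorem 1, and our algorithm is not computationally efficient.

**Our contributions:** The lower bounds come from making many disjoint groups of actions discover the same bit at the same time. A locally decodable code lets a single ranking be correlated with many such bits. The algorithm removes the available actions from the comparator two at a time, paying for each removal by guessing the comparator on a small random sample. We know of no earlier study of the optimal ranking regret of local algorithms. The best lower bound that previously applied to them is the general one of Kleinberg et al.

**Related Work:** The closest work is that of Kanade and Steinke [KS11], and we reuse their device of making each Boolean literal an action. Their hurdle is computational, whereas ours applies to algorithms of unbounded running time. We combine their device with the correlation between conjunctions and parities, used for example by Feige [Fei02].

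Repeating one coin over rounds that cannot see each other is the standard lower bound argument for delayed feedback [WO02]. Cesa-Bianchi et al. [CCM20] study asynchronous agents who share feedback with their neighbors in a fixed graph. On the coding side, the closest idea is due to Briët, Dvir and Gopi [BDG19]. They relate locally decodable codes to the number of independent samples needed to approximate the mean of a random smooth polynomial.

For the gambling problem, Abernethy [Abe10] noted that learning each pair separately, which is local, gives regret $O(n\sqrt T)$. Hazan, Kale and Shalev-Shwartz [HKS12] obtained $O(\sqrt{nT\log^3n})$ in polynomial time by maintaining a global matrix. The regret guarantee for Elo in [TWJ25] is against Bradley–Terry models under logarithmic loss. The tools used in our algorithm are credited where they appear.

**Organization.** Section 2 defines local algorithms. Section 3 collects the facts we need about locally decodable codes. Section 4 gives the reduction and the unconditional lower bounds. Section 5 gives the algorithm, and Section 6 treats the gambling problem.

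## 2 Setting and Notation

Let $A$ be a set of $n$ numbered actions. In round $t$, the decision-maker sees a nonempty set $S^t\subseteq A$, chooses $a^t\in S^t$, and then sees the payoff function $p^t:S^t\to[0,1]$. The sequence $(S^t,p^t)_{t\le T}$ is fixed in advance. For a ranking $\sigma$ of $A$, let $\sigma(S)$ be the highest-ranked member of $S$. The regret is

$$\max_\sigma\sum_{t=1}^Tp^t(\sigma(S^t))-\mathbb E\sum_{t=1}^Tp^t(a^t).$$

For a sign vector $x$ and a set or tuple $e$ of coordinates, we write $x_e=\prod_{u\in e}x_u$. We write $\log$ for the logarithm to base 2 and $\mathbb I$ for an indicator. The notation $\tilde O$ hides polylogarithmic factors.

### 2.1 Local Algorithms

We say that round $s$ *precedes* round $t$ if there are rounds $s=s_0<s_1<\dots<s_m=t$, with $m\ge1$, such that $S^{s_i}\cap S^{s_{i+1}}\ne\emptyset$ for all $i$. This relation is transitive. The *record* of round $s$ is $(s,S^s,p^s)$.

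**Definition 2 (Local Algorithm).** *An algorithm is local if its choice in round $t$ is determined by $t$, the set $S^t$, the records of the rounds that precede $t$, and a random string independent of the input. It may know $n$ and $T$.*

This agrees with the description in the introduction. If only the states of available actions are read and written, then by induction only preceding rounds can influence round $t$. Conversely, each action can store the records of its latest round and of all rounds preceding that one.

Let $R_k(n,T)$ be the infimum, over local algorithms, of the worst-case regret on sequences with $|S^t|\le k$ for all $t$. It is nondecreasing in $k$, and $R_n(n,T)$ is the value for the unrestricted problem.

In our lower bounds, a *day* is a block of consecutive rounds whose available sets are pairwise disjoint. No round of a day precedes another round of the same day. This is the only consequence of locality that the lower bounds use. They therefore hold even if all records are broadcast at the end of each day.

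## 3 Locally Decodable Codes

In this section, we define locally decodable codes and describe the two constructions that we use.

**Definition 3 (Locally Decodable Code [KT00]).** *A map $C:\{\pm1\}^D\to\{\pm1\}^M$ is a $(k,\gamma,\epsilon)$-locally decodable code if some randomized decoder has the following property. For every message $\xi$, every $g\in[D]$, and every word that differs from $C(\xi)$ in at most $\gamma M$ places, the decoder on input $g$ reads at most $k$ places of the word and outputs $\xi_g$ with probability at least $1/2+\epsilon$.*

Throughout, including in Theorem 1, $\gamma$ and $\epsilon$ are positive constants. We work with the following normal form.

**Definition 4 (Normal Code).** *A map $C:\{\pm1\}^D\to\{\pm1\}^M$ is $(k,m,\beta)$-normal if for each $g\in[D]$ there is a family $H_g$ of $m$ disjoint $k$-subsets of $[M]$ such that, for uniformly random $\xi$,*

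$$\mathbb E[\xi_g\,C(\xi)_e]\ge\beta\qquad\text{for all }e\in H_g.$$

**Theorem 5.**

*(i) ([Yek12], as stated in [AGKM23, Fact 2.4].) Fix $k,\gamma,\epsilon$. A $(k,\gamma,\epsilon)$-locally decodable code of length $M$ yields a $(k,m,\beta)$-normal code with the same message length, of length $M'=O(M)$, with $m=\Omega(M')$ and $\beta=\Omega(1)$.*

*(ii) (Efremenko [Efr12].) There are constants $\gamma,\epsilon>0$ such that, for all large $D$, there is a binary $(3,\gamma,\epsilon)$-locally decodable code with $D$-bit messages and length $\exp\exp O(\sqrt{\log D\log\log D})$.*

Our reduction loses a factor $2^k$ in the regret. When $k$ grows, we therefore need a code with $D$ much larger than $4^k$. The classical polynomial interpolation code (cf. [BF90]) suffices.

**Lemma 6.** *For every $k\ge2$, there is a $(k,M/k,1)$-normal code with $D=16^{k-1}$ and $2M\le(2k)^{16k}$.*

*Proof.* Let $\mathbb F$ be a field of characteristic 2 with $k\le|\mathbb F|<2k$, and let $v=16(k-1)$. Since $\binom v{k-1}\ge16^{k-1}$, we may index the message bits by distinct $(k-1)$-subsets $g$ of $[v]$. Write $\xi_g=(-1)^{b_g}$ with $b_g\in\mathbb F_2$, and put

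$$P(z)=\sum_gb_g\prod_{i\in g}z_i\qquad(z\in\mathbb F^v).$$

Let $\mathbf 1_g$ be the indicator vector of $g$. The polynomial $\lambda\mapsto P(z+\lambda\mathbf 1_g)$ has degree at most $k-1$, and its coefficient of $\lambda^{k-1}$ is $b_g$. Fix distinct $\lambda_1,\dots,\lambda_k\in\mathbb F$, and let $c_j=\prod_{i\ne j}(\lambda_j-\lambda_i)^{-1}$. By Lagrange interpolation,

$$b_g=\sum_{j=1}^kc_jP(z+\lambda_j\mathbf 1_g)\qquad\text{for every }z.$$

Fix an $\mathbb F_2$-linear map $\pi:\mathbb F\to\mathbb F_2$ with $\pi(1)=1$. The codeword has the bit $(-1)^{\pi(c_jP(z))}$ at position $(j,z)\in[k]\times\mathbb F^v$. Let $H_g$ consist of the sets $\{(j,z+\lambda_j\mathbf 1_g):j\in[k]\}$ for $z\in\mathbb F^v$. These sets partition the positions, and the bits in each multiply to $\xi_g$. Finally, $2M=2k|\mathbb F|^v\le(2k)^{16k}$. □

## 4 Sleeping Experts Problem

In this section, we show that every normal code gives an adversary against all local algorithms.

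**Proposition 7.** *Suppose there is a $(k,m,\beta)$-normal code $C:\{\pm1\}^D\to\{\pm1\}^M$, with $k\ge2$ and $\beta>0$. Then for all $n\ge2M$ and $T\ge nD$,*

$$R_k(n,T)\ge\frac{\beta}{5\cdot2^k}\sqrt{\frac mM\,nDT}.$$

Each position $u$ of the code has two actions, $(u,+1)$ and $(u,-1)$. A word $x$ defines a ranking $\sigma_x$. It lists first the *true* actions $(u,x_u)$ in increasing order of $u$, and then the *false* actions $(u,-x_u)$ in increasing order of $u$. The adversary is given in Figure 1, and the next lemma computes the payoff of $\sigma_x$ against it.

> **Adversary.** Parameter: an odd integer $b$.
>
> For $g=1,\dots,D$ and $i=1,\dots,b$, toss a fair coin $\zeta_{g,i}\in\{\pm1\}$ and play one day. The day has one round for each $e=\{u_1<\dots<u_k\}\in H_g$:
>
> 1. Draw independent uniform signs $s_1,\dots,s_k$.
> 2. Make the actions $(u_1,s_1),\dots,(u_k,s_k)$ available.
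> 3. Let $y=\ze_{g,i}\prod_j(-s_j)$, where $\zeta_{g,i}$ is the day's coin. Give payoff $(1+y)/2$ to $(u_1,s_1)$, and payoff $(1-y)/2$ to the other available actions.

*Figure 1: The adversary defined by a normal code.*

**Lemma 8.** *Fix a word $x$, and consider a round of Figure 1 with set $e$ and coin $\zeta$, so that $y=\zeta\prod_j(-s_j)$. Averaged over the signs $s_j$, the payoff of $\sigma_x$ is $\frac12+2^{-k}\zeta x_e$.*

*Proof.* The signs $\tau_j=s_jx_{u_j}$ are independent and uniform. The ranking picks $(u_1,s_1)$ exactly when this action is true or all $k$ available actions are false. The indicator of this event is

$$F=\frac{1+\tau_1}2+\prod_{j=1}^k\frac{1-\tau_j}2.$$

The payoff is $(1-y)/2+yF$, and $y=(-1)^k\zeta x_e\prod_j\tau_j$. We have $\mathbb E y=0$. Since $k\ge2$, we also have $\mathbb E[F\prod_j\tau_j]=(-1/2)^k$. The lemma follows. □

*Proof of Proposition 7.* Concatenate $\lfloor n/2M\rfloor\ge n/4M$ copies of the codeword. The result $C'$ is a $(k,m',\beta)$-normal code of length at most $n/2$, with $nm/4M\le m'\le n$. Let $b$ be the largest odd integer that is at most $T/(m'D)$, so that $b\ge T/(3m'D)$. Run Figure 1 for $C'$, and fill the remaining rounds with zero payoffs.

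The sets in $H_g$ are disjoint, so every round is preceded only by rounds of earlier days. Thus the day's coin is independent of the signs drawn in the round and of the choice made by a local algorithm. The algorithm's expected payoff is therefore exactly $1/2$ in each round of Figure 1.

Let $Z_g=\sum_i\zeta_{g,i}$ and $\xi_g=\operatorname{sign}(Z_g)$. The vector $\xi$ is uniform and independent of $(|Z_g|)_g$, and $\mathbb E|Z_g|\ge\sqrt{b/2}$ by Khintchine's inequality. The word $x=C'(\xi)$ is independent of all the signs $s_j$. By Lemma 8, the expected payoff of $\sigma_x$ exceeds that of the algorithm by

$$2^{-k}\sum_g\sum_{e\in H_g}\mathbb E|Z_g|\cdot\mathbb E[\xi_gC'(\xi)_e]\ \ge\ 2^{-k}\beta m'D\sqrt{b/2}\ \ge\ 2^{-k}\beta\sqrt{\frac{nmDT}{24M}}.$$

The sequence does not depend on the algorithm's choices, so some fixed sequence gives at least this much regret. □

*Proof of Theorem 1.* Take a $k$-query locally decodable code of length $M$, and put it in normal form by Theorem 5(i). Apply Proposition 7 with $n=2M'=O(M)$ and $T=nD$. This gives $R_k(n,T)=\Omega(\sqrt{nDT})$. If also $R_k(n,T)=O(n^{1-\delta}\sqrt T)$, then $D=O(M^{1-2\delta})$. □

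### 4.1 Unconditional Lower Bounds

**Theorem 9.** *There is a constant $c>0$ such that, for all large $n$ and all $T\ge n^2$,*

$$R_3(n,T)\ge\sqrt{nT}\,\exp\!\Big(\frac{c(\log\log n)^2}{\log\log\log n}\Big)\qquad\text{and}\qquad R_n(n,T)\ge n^{1/2+c/\log\log n}\sqrt T.$$

*Proof.* For a small enough constant $c'$, let $D=\lfloor\exp(c'(\log\log n)^2/\log\log\log n)\rfloor$. Then $\sqrt{\log D\log\log D}=O(\sqrt{c'}\log\log n)$. Theorem 5 therefore gives a $(3,m,\beta)$-normal code of length $M\le n/2$, with $m/M$ and $\beta$ bounded below by constants. Since $D\le n$, Proposition 7 gives the first bound.

For the second bound, let $k=\lfloor\log n/(16\log\log n)\rfloor$. Then $2k\le\log n$, so the code of Lemma 6 has $2M\le n$ and $D\le n$. Proposition 7 gives

$$R_k(n,T)\ge\frac{4^{k-1}}{5\cdot2^k}\sqrt{\frac{nT}k}=\frac{2^k}{20\sqrt k}\sqrt{nT}.\qquad\square$$

Better codes improve these bounds directly. A recent preprint [PSM26] reports locally decodable codes of length $2^{2^{O((\log\log D)^2)}}$. For fixed $k$, a binary $k$-query code of this length gives $R_k(n,T)\ge2^{2^{\Omega(\sqrt{\log\log n})}}\sqrt{nT}$. We do not rely on that construction. A constant-query code of polynomial length would make the price of locality polynomial in $n$.

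## 5 Few Available Actions

In this section, we give a local algorithm that improves polynomially on $n\sqrt T$ for every fixed $k$.

**Theorem 10.** *For every fixed $k\ge2$ and all $T\ge n$,*

$$R_k(n,T)=O\Big(n^{1-\frac1{2k-2}}(\log n)^{k-1}\sqrt{T\log T}\Big).$$

We reduce to the following *$k$-ary parity problem* on a set $V$ of $N$ variables. In each of at most $T$ rounds, the learner receives a tuple $e^t$ of $k$ distinct variables, outputs $h^t\in\mathbb R$, and then sees $r^t\in[-1,1]$. Its regret is

$$\max_{x\in\{\pm1\}^V}\sum_tr^t(x_{e^t}-h^t).$$

Precedence is defined as before, with $e^t$ in place of $S^t$. We call a quantity attached to round $t$ *local* if it is determined by $t$, $e^t$, and the triples $(s,e^s,r^s)$ of the preceding rounds. By transitivity, a local quantity may use the local quantities of preceding rounds.

Our learners are deterministic, so their guarantees also hold when $r^t$ depends on their outputs. They use round numbers only to name and order the rounds, so they can be run on subsequences. Let $L=\ln(12(N+T))$.

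**Proposition 11.** *For $k\ge2$, the $k$-ary parity problem has a deterministic local learner with regret at most $18k\sqrt{L\,N^{2-1/(k-1)}\,T}$.*

We first deduce Theorem 10, and then prove Proposition 11 in Section 5.2.

### 5.1 From Rankings to Parities

Let $K=\lceil\log n\rceil$. The next lemma extends the dyadic decomposition used in [HKS12] to more than two actions.

**Lemma 12.** *For every ranking $\sigma$, every $j\ge2$ and every $i\in[j]$, there is a distribution on $x\in\{\pm1\}^{A\times[j]}$ such that, for all distinct $a_1,\dots,a_j\in A$,*

$$\mathbb I\big(\sigma(\{a_1,\dots,a_j\})=a_i\big)=K^{j-1}\,\mathbb E\prod_{l=1}^jx_{(a_l,l)}.$$

*Proof.* Write the position of each action in $\sigma$ as a $K$-bit number, with $0$ at the top. Choose $\lambda\in[K]$ uniformly, and give every string of length $\lambda-1$ an independent uniform sign. Let $\chi(a)$ be the sign of the first $\lambda-1$ bits of the position of $a$. Put

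$$\phi(a)=\chi(a)\,\mathbb I(\text{bit }\lambda\text{ is }0),\qquad\psi(a)=\chi(a)\,\mathbb I(\text{bit }\lambda\text{ is }1).$$

Only the first bit at which two positions differ contributes to $\mathbb E[\phi(a)\psi(a')]$. This expectation is therefore $1/K$ if $a$ is ranked above $a'$, and $0$ otherwise.

Take an independent copy $(\phi_l,\psi_l)$ for each $l\ne i$. Set $x_{(a,l)}=\psi_l(a)$ for $l\ne i$, and $x_{(a,i)}=\prod_{l\ne i}\phi_l(a)$. The identity follows by independence. Finally, replace each zero entry of $x$ by an independent uniform sign. This does not change the expectation of a product of distinct entries. □

The next proof turns predictions into actions by regret matching [HM00].

*Proof of Theorem 10.* We treat the rounds with $|S^t|=j$ separately for each $2\le j\le k$. Run $j$ copies of the $j$-ary learner of Proposition 11 on $V=A\times[j]$. If $S^t=\{a_1,\dots,a_j\}$ in numerical order, give every copy the tuple $e^t=((a_1,1),\dots,(a_j,j))$, and let $h_i^t$ be the output of copy $i$.

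Play $a_i$ with probability $q_i^t$ proportional to $\max(h_i^t,0)$, or play uniformly if no $h_i^t$ is positive. After seeing the payoffs, let $\Delta_i^t=p^t(a_i)-\sum_lq_l^tp^t(a_l)$, and give copy $i$ the feedback

$$r_i^t=\begin{cases}\Delta_i^t&\text{if }h_i^t>0,\\ \max(\Delta_i^t,0)&\text{otherwise.}\end{cases}$$

Rounds that share a variable also share an action. By induction on $t$, this algorithm is local.

By construction, $\Delta_i^t\le r_i^t$ and

$$\sum_ir_i^th_i^t\le\sum_i\max(h_i^t,0)\,\Delta_i^t=0.$$

Fix $\sigma$, and let $\mathbb E_i$ denote expectation over the distribution of Lemma 12 for index $i$. The regret against $\sigma$ on these rounds is

$$\sum_{t,i}\mathbb I(\sigma(S^t)=a_i)\,\Delta_i^t\ \le\ K^{j-1}\sum_i\mathbb E_i\sum_tr_i^tx_{e^t}\ \le\ K^{j-1}\sum_i\mathbb E_i\sum_tr_i^t(x_{e^t}-h_i^t).$$

Apply Proposition 11 with $N=jn$, and sum over $i$ and $j$. □

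### 5.2 Eliminating Two Variables at a Time

The building block is a local learner for functions of two variables. Its proof is in Appendix A.

**Lemma 13.** *Let $0<\eta\le1/2$. Suppose that each round presents two variables $u^t,v^t\in V$ and a function $g^t:\{\pm1\}^2\to[-1,1]$, and then reveals $r^t\in[-1,1]$. There is a deterministic learner with outputs $h^t\in[-1,1]$ such that, on every sequence of $T'\le T$ rounds and for every $x\in\{\pm1\}^V$,*

$$\sum_tr^t\big(g^t(x_{u^t},x_{v^t})-h^t\big)\le\frac{8LN}\eta+4\eta T'.$$

*The output $h^t$ depends only on $u^t,v^t,g^t$ and the rounds that precede $t$ through these pairs of variables.*

Now fix an instance of the $k$-ary parity problem. A *local family of arity $j$* is a sequence of functions $f^t:\{\pm1\}^V\to[-1,1]$, where each $f^t$ is a local quantity and depends only on the last $j$ variables of $e^t$. The functions $f^t(x)=x_{e^t}$ form a local family of arity $k$. A local family of arity $0$ is simply a local learner.

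Let $U$ be a random subset of $V$ that contains each variable independently with probability $\alpha$. The next lemma lowers the arity by two, given the values of $x$ on $U$. Sampling coordinates in this way goes back to Katz and Trevisan [KT00], and trying all assignments to a sample goes back to Arora, Karger and Karpinski [AKK95].

**Lemma 14.** *Let $(f^t)$ be a local family of arity $j$, where $1\le j\le k$. There are local families $(f^t_{U,z})$ of arity $\max(j-2,0)$, one for each $U\subseteq V$ and $z\in\{\pm1\}^U$, such that for every $x$,*

$$\sum_tr^t\Big(f^t(x)-\mathbb E_U\,f^t_{U,\,x|_U}(x)\Big)\le B,\qquad\text{where }B=\frac{8LN}{\eta\,\alpha^{k-2}}+4\eta T.$$

*Proof.* A family of arity 1 also has arity 2, so assume $j\ge2$. Write the last $j$ variables of $e^t$ as $u^t,v^t$, followed by a set $J^t$ of $j-2$ variables.

For each pair $(U,z)$, run a copy of the learner of Lemma 13 on the rounds with $J^t\subseteq U$. Give it the variables $u^t,v^t$ and the function obtained from $f^t$ by fixing $J^t$ according to $z$. Call its output $h^t_{U,z}$. This is a local quantity. For every $U$ and $x$,

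$$\sum_{t:\,J^t\subseteq U}r^t\big(f^t(x)-h^t_{U,\,x|_U}\big)\le\frac{8LN}\eta+4\eta\,|\{t:J^t\subseteq U\}|.\tag1$$

For every round $t$, whether or not $J^t\subseteq U$, define

$$f^t_{U,z}(y)=h^t_{U\cup J^t,\,z'},$$

where $z'$ agrees with $y$ on $J^t$ and with $z$ on $U\setminus J^t$. This is a local family of arity $j-2$.

Take the expectation of (1) over $U$, noting that the sequence $(e^t,r^t)$ does not depend on $U$. The event $J^t\subseteq U$ has probability $\alpha^{j-2}$. Conditioned on this event, $U$ has the same distribution as the unconditioned set $U\cup J^t$. Hence

$$\alpha^{j-2}\sum_tr^t\Big(f^t(x)-\mathbb E_U\,f^t_{U,\,x|_U}(x)\Big)\le\frac{8LN}\eta+4\eta\,\alpha^{j-2}T.$$

Divide by $\alpha^{j-2}$ and use $j\le k$. □

*Proof of Proposition 11.* Let $s=\lceil k/2\rceil$. Apply Lemma 14 to the family $f^t(x)=x_{e^t}$, then to every resulting family, and so on for $s$ stages. We obtain a local learner $(h^t_\omega)$, with outputs in $[-1,1]$, for every sequence

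$$\omega=((U_1,z_1),\dots,(U_s,z_s)).$$

Let $\mu_x$ be the distribution on $\omega$ in which the $U_i$ are independent copies of $U$ and $z_i=x|_{U_i}$. Adding the $s$ bounds from Lemma 14 gives

$$\sum_tr^t\big(x_{e^t}-\mathbb E_{\omega\sim\mu_x}h^t_\omega\big)\le sB.\tag2$$

Define $\mu$ in the same way, but with each $z_i$ uniformly random. Then $\mathrm{KL}(\mu_x\|\mu)=s\alpha N\ln2$.

Each variable $u$ runs its own copy of Hedge over the experts $\omega$, with prior $\mu$, rate $\eta$ and rewards $r^th^t_\omega$. It does so on the $T_u$ rounds whose tuple begins with $u$. The output $h^t$ is the weighted average of the $h^t_\omega$ under that copy. All these rounds share the variable $u$, so $h^t$ is local.

By the standard bound for exponential weights with rewards in $[-1,1]$, this copy has regret at most $\mathrm{KL}(\mu_x\|\mu)/\eta+\eta T_u/2$ against $\mu_x$. Summing over $u$ and adding (2), we get

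$$\sum_tr^t(x_{e^t}-h^t)\le s\Big(\frac{8LN}{\eta\,\alpha^{k-2}}+4\eta T\Big)+\frac{s\alpha N^2}\eta+\frac{\eta T}2.$$

Take $\alpha=N^{-1/(k-1)}$. Then $N/\alpha^{k-2}$ and $\alpha N^2$ both equal $Y=N^{2-1/(k-1)}$, and the regret is at most $9k(LY/\eta+\eta T)$. Choosing $\eta=\sqrt{LY/T}$ gives the claimed bound. If this value exceeds $1/2$, the claimed bound exceeds $T$, and the learner that always outputs $0$ achieves it. □

## 6 Gambling Problem

In the gambling problem, each round is a game between two of $n$ players. The winner has payoff $1$ and the loser has payoff $0$. Theorem 10 gives a local algorithm with regret $O(\sqrt{nT\log T}\,\log n)$, which matches the bound of [HKS12] when $T\le\mathrm{poly}(n)$.

In this section, we show that the regret of Hedge is out of reach even here. Two-query codes do not suffice for this, because they carry only $O(\log n)$ bits [KdW04]. Instead, we choose the games according to earlier results, and so extract $\Omega(\log^2n)$ bits from a ranking.

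**Proposition 15.** *For large $n$ and all $T\ge n\log^2n$, every local algorithm for the gambling problem has worst-case regret $\Omega(\sqrt{nT}\log n)$.*

*Proof.* Discarding at most half of the players, assume that $n=2^K$. Let $D=(K-1)(K-2)/2$, and let $b$ be the largest odd integer that is at most $4T/(nD)$. Begin with any partition of the players into ordered lists of length 4. In phase $j=2,\dots,K-1$, we pair up the lists of length $2^j$ and merge each pair.

Let $h=2^{j-1}$, and let $a_1,\dots,a_{2h}$ and $a'_1,\dots,a'_{2h}$ be a pair of lists, best player first. A shift $\Delta\in\{0,\dots,h-1\}$ defines a merge: give $a_i$ the key $i+\Delta+\frac12$, give $a'_i$ the key $i$, and put smaller keys first. This preserves the order of both lists. For $1\le i\le h$ and $1\le s<h$,

$$a_i\text{ comes before }a'_{i+s}\iff\Delta<s.\tag3$$

All pairs of lists in the phase use the same shift, which is determined by a binary search of $j-1$ steps. In a step with question "is $\Delta<s$?", play $b$ days. On each day, $a_i$ plays $a'_{i+s}$ for every $i\le h$ and every pair of lists. These are $n/4$ disjoint games. A single fair coin decides whether all the $a_i$ win or all the $a'_{i+s}$ win. The answer to the question is yes if the $a_i$ win on a majority of the $b$ days.

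There are $\sum_{j=2}^{K-1}(j-1)=D$ steps in total, and so at most $T$ games. Each day's coin is independent of all earlier days, so a local algorithm has expected payoff $1/2$ per game. By (3), the final list is a ranking that agrees with the majority in every step. Its expected advantage over the algorithm is at least

$$D\cdot\frac n4\cdot\frac12\sqrt{\frac b2}=\Omega(\sqrt{nDT})=\Omega(\sqrt{nT}\log n).$$

Fill the remaining rounds with independent fair games between two fixed players. These do not change the expected advantage. □

## A A Local Learner for Two Variables

The exponential of a sum of matrices, as used in [HKS12], depends on rounds that do not precede the current one. We replace it by a product taken in time order, as in Oja's rule [Oja82]; see [PCA26] for recent work on this kind of replacement in online PCA.

The two are compared by the multivariate Golden–Thompson inequality, which [GLSS18] used to pass from sums to ordered products in a different setting. We state its Frobenius norm case. Let $w(\tau)=\frac\pi2(1+\cosh\pi\tau)^{-1}$, which is a probability density on $\mathbb R$.

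**Theorem 16 (Sutter, Berta and Tomamichel [SBT17]).** *For Hermitian matrices $H_1,\dots,H_m$,*

$$\ln\Big\|\exp\Big(\sum_tH_t\Big)\Big\|_F\le\int_{\mathbb R}w(\tau)\,\ln\big\|e^{(1+i\tau)H_m}\cdots e^{(1+i\tau)H_1}\big\|_F\,d\tau.$$

We prove Lemma 13 using the following lemma.

**Lemma 17.** *Let $0<\eta\le1/2$. There is a deterministic local learner with real outputs such that, on every sequence $(u^t,v^t,r^t)$ of $T'\le T$ rounds and for all $x',x''\in\{\pm1\}^V$,*

$$\sum_tr^t\big(x'_{u^t}x''_{v^t}-h^t\big)\le\frac{2LN}\eta+\eta T'.$$

*Proof.* Every variable holds a *left token* and a *right token*, and tokens are occasionally replaced by new ones. A token is named by its variable, its side and the round of its creation. Token $a$ carries a function $\varphi_a(\tau)$, whose values are complex row vectors indexed by token names. When $a$ is created, $\varphi_a$ is constantly equal to the unit vector at $a$. Define

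$$\langle a,b\rangle=\int w(\tau)\operatorname{Re}\big(\varphi_a(\tau)\varphi_b(\tau)^*\big)\,d\tau,$$

and call $E_a=\langle a,a\rangle$ the *energy* of $a$. Let $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The learner is given in Figure 2. It touches only the tokens of $u^t$ and $v^t$, so it is local.

> **Algorithm.** In each round $t$:
>
> 1. Let $a$ be the left token of $u^t$ and $b$ the right token of $v^t$. Output $h^t=L\langle a,b\rangle$.
> 2. Observe $r^t$, and let $H_t=\frac12\ln(I+\eta r^tX)$.
> 3. For every $\tau$, multiply the pair of rows $\varphi_a(\tau),\varphi_b(\tau)$ on the left by $e^{(1+i\tau)H_t}$.
> 4. Replace each of $a,b$ that now has energy at least $2$ by a new token.

*Figure 2: A local learner for products of two variables.*

Let $W$ be the number of tokens ever created, so that $W\le2N+2T$. A replaced token keeps its last function and its last energy. Let $G=\frac1L\sum_tr^th^t$.

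We first bound $W$ in terms of $G$. The matrix $Q=e^{(1+i\tau)H_t}$ satisfies $Q^*Q=I+\eta r^tX$. Hence step 3 changes $E_a+E_b$ by exactly $2\eta r^t\langle a,b\rangle$. Before this step $E_a+E_b<4$, so after it $E_a+E_b\le4(1+\eta)\le6$. At the end of the run, every token therefore has energy at most $6$, and the total energy is $W+2\eta G$. Each of the $W-2N$ replaced tokens has energy at least $2$. So $2(W-2N)\le W+2\eta G$, that is,

$$W\le4N+2\eta G.\tag4$$

Next we bound the comparator in terms of $W$. Regard $H_t$ as a $W\times W$ matrix supported on the two tokens of round $t$, and let $H=\sum_tH_t$. The rows of the ordered product in Theorem 16 are the final vectors $\varphi_a(\tau)$. By that theorem and Jensen's inequality,

$$\lambda_{\max}(H)\le\frac12\ln\sum_aE_a\le\frac12\ln(6W)\le\frac L2.\tag5$$

Let $\theta\in\{\pm1\}^W$ equal $x'_u$ on the left tokens of each variable $u$, and $x''_u$ on its right tokens. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we have $2H_t\succeq\eta r^tX-\eta^2I$ on the two tokens of round $t$. Thus $\theta^\top H_t\theta\ge\eta r^tx'_{u^t}x''_{v^t}-\eta^2$. Summing over $t$ and using (5) and (4), we get

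$$\eta\sum_tr^tx'_{u^t}x''_{v^t}-\eta^2T'\ \le\ \theta^\top H\theta\ \le\ \frac{LW}2\ \le\ 2LN+\eta LG.$$

Divide by $\eta$ and recall that $LG=\sum_tr^th^t$. □

*Proof of Lemma 13.* Expand

$$g^t(y,y')=c^t_0+c^t_1y+c^t_2y'+c^t_3yy',$$

where each $|c^t_i|\le1$. Each of $1$, $x_u$, $x_v$ and $x_ux_v$ has the form $x'_ux''_v$, where each of $x'$ and $x''$ is either $x$ or the all-ones vector. Run four copies of the learner of Lemma 17, with outputs $h^t_0,\dots,h^t_3$. Let $\tilde h^t=\sum_ic^t_ih^t_i$, and output the point $h^t$ of $[-1,1]$ that is nearest to $\tilde h^t$.

We handle the truncation in the usual way (cf. [CO18]). Put $\tilde r^t=0$ if $r^t\tilde h^t>|r^t|$, and $\tilde r^t=r^t$ otherwise. Give copy $i$ the feedback $c^t_i\tilde r^t$. In the first case $r^th^t=|r^t|$, and in the second case $r^th^t\ge r^t\tilde h^t$. In both cases,

$$r^t(y-h^t)\le\tilde r^t(y-\tilde h^t)\qquad\text{for all }y\in[-1,1].$$

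Take $y=g^t(x_{u^t},x_{v^t})$ and sum over $t$. The right side splits into four sums, and Lemma 17 bounds each of them by $2LN/\eta+\eta T'$. □
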